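# Complete Lifted Symmetry Detection for Relational Theories of Bounded Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted symmetry detection looks for the symmetries of a relational theory without grounding it. Existing methods find symmetries induced by permutations of constants, and these can be a vanishing fraction of the symmetries of the ground CNF. We show that lifted detection can be complete. We consider weighted clausal theories with evidence, of fixed width (predicate arity and universal variables per clause), with a fixed number of classes of interchangeable constants whose sizes are given in binary. For all class sizes, one can decide whether some ground symmetry maps one tuple of literals to another in polynomial time, given an oracle for graph isomorphism. The first clause of the lex-leader predicate of every ground symmetry can be produced, in lifted form, within the same bound. When the sizes satisfy no low-degree equation with small coefficients, the entire group is generated by permutations within the classes and finitely many rewrite rules that do not depend on the sizes. For a single class, this holds at every size above a polynomial threshold.

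## 1 Introduction

Symmetry breaking and many forms of lifted inference begin by finding a group of symmetries. For a relational theory there are two ways to do so. One can ground the theory and compute the automorphisms of a graph [1, 7]. This finds every symmetry of the ground CNF, at a cost that grows with the grounding. Or one can work at the first-order level. Kopp, Singla and Kautz [13] do this with *term symmetries*, the permutations of constants that preserve the evidence, and they represent large groups of them by classes of *term equivalent* constants.

The second approach can miss almost everything. Over $n$ people, the clauses of
$$Friends(x,y)\Rightarrow(Smokes(x)\Leftrightarrow Smokes(y))$$
have $n!$ term symmetries. They also allow $Friends(a,b)$ to be exchanged with $Friends(b,a)$ independently for each pair, which gives a further factor of $2^{\binom n2}$. Other ground symmetries exchange predicates or negate atoms. Some exist only because two parts of the grounding happen to have equal size. It is therefore natural to suspect that completeness requires grounding.

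We prove that it does not. Fix the width of the theory and the number of classes that are specified by their sizes. Any number of further constants may be listed explicitly. There are three results.

1. **Detection at every size (Theorem 4.2).** With a graph isomorphism oracle, we decide whether two tuples of literals are related by a ground symmetry in time polynomial in the theory and the *logarithm* of the domain size. From width two on, the problem is as hard as graph isomorphism, which is the problem already used to find term symmetries.
2. **Generators at generic sizes (Theorem 4.3).** Unless the class sizes satisfy a small polynomial equation, the whole ground group is generated by the term equivalent symmetries and one finite group of rewrite rules. The rules come from a single graph that does not depend on the sizes.
3. **Breaking at every size (Theorem 5.1).** The first clauses of the lex-leader predicates of all ground symmetries are the instances of polynomially many schemas, which we compute within the bound of the first result.

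All three rest on a locality lemma: a map on a sufficiently symmetric set can be checked on a bounded number of constants at a time. The degrees of our polynomials grow rapidly with the width, and we make no claim about practical running times.

## 2 Background

**Symmetries of CNF Theories** A *symmetry* of a CNF with weighted literals is a permutation of the literals that commutes with negation, preserves weights, and maps the set of clauses to itself. Given an order on the atoms, the lex-leader predicate of a symmetry $\theta$ requires a model to be no larger than its image under $\theta$ [7]. If $v$ is the first atom that $\theta$ moves, the first nontrivial conjunct is $v\Rightarrow\theta(v)$. We call it the *leading clause* of $\theta$.

**Relational Theories** The constants of a theory $\mathcal T$ are of two kinds. *Named* constants are listed explicitly. The others form disjoint *classes* $D_1,\dots,D_m$ of sizes $n_1,\dots,n_m\le n$. We write $D=\bigcup D_i$ and $\Gamma=\prod\mathrm{Sym}(D_i)$, and we order $D$ class by class. A type is a union of classes and named constants.

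The formulas are typed clauses $\forall\bar x\,\exists\bar y\,(l_1\vee\dots\vee l_t)$. Each $l_i$ is a literal, equality or inequality over variables and named constants. Predicates and their negations carry weights. Weighted formulas can be put in this form with auxiliary predicates, as in [13]. The evidence is a $\Gamma$-invariant set of ground literals, given by orbit representatives, so each class is term equivalent.

The *width* $k\ge1$ bounds the arities and the number of universal variables in a clause. We write $\|\mathcal T\|$ for the length of the description without the sizes. Grounding expands existential quantifiers into disjunctions, evaluates equalities, and adds the evidence as unit clauses.

**The Ground Graph** Let $X$ be the graph whose vertex set $V$ consists of the ground literals and the distinct ground clauses. Each literal is colored by its weight and joined to its negation and to the clauses containing it. Clauses have a color of their own. The ground symmetry group is $G=\mathrm{Aut}(X)$, and $\Gamma$ acts on $X$ by automorphisms. We write $H_{(A)}$ for the pointwise stabilizer of $A$ in a group $H$.

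Assume every $n_i\ge3k$; the constants of smaller classes can be named. Each vertex $v$ is fixed by $\Gamma_{(S)}$ for some $S\subseteq D$ with $|S|\le k$. For two such sets, $\Gamma_{(S)}$ and $\Gamma_{(S')}$ generate $\Gamma_{(S\cap S')}$. Hence there is a least one, the *support* $\mathrm{supp}\,v$. For $U\subseteq V$ put
$$U[S]=\{u\in U:\mathrm{supp}\,u\subseteq S\}.$$
Whether a literal occurs in an instance of a clause depends only on the equalities between their constants. Equality of two instances can therefore be tested with $3k$ constants per class. So the graph induced on $V[S]$ does not depend on the class sizes, and for fixed $k$ it can be built in time polynomial in $\|\mathcal T\|+|S|$.

Let $s$ be an upper bound on the number of vertices with any one support, on $(m+1)^{2k}$, and on a sufficiently large constant depending on $k$. For fixed $k$ we can take $s$ polynomial in $\|\mathcal T\|$. Note that $|V[S]|\le s(|S|+1)^k$. A parameter is called *polynomial* if it is at most $s^e$, with $e$ depending only on $k$.

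If $U\subseteq V$ is $\Gamma_{(S)}$-invariant, grouping its members by the part of their support outside $S$ gives
$$|U|=\sum_{j_1+\dots+j_m\le k}c_{\bar j}\prod_{i=1}^m\binom{n_i-|S\cap D_i|}{j_i}.\tag{1}$$
There are at most $(m+1)^k$ terms. The $c_{\bar j}$ are integers between $0$ and $s(|S|+1)^k$, and $c_{\bar0}=|U[S]|$.

## 3 Related Work

The closest work is on detection without grounding. Bui, Huynh and Riedel [4] show that renaming unobserved constants gives a subgroup of the automorphism group of a Markov logic network. They use orbits for variational inference, as Niepert [18] does for sampling. Kopp et al. [13] also find symmetries among observed constants. Devriendt et al. [8] let a permutation act on only some argument positions, and they give examples of symmetries that this still misses. Each of these lifted methods finds a subgroup that may be proper. The cost of *breaking* a given group completely is a separate question [2], which we do not address.

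For one class, the ground graphs form an FI-graph. Ramos and White [19] prove that subgraph counts in such families are eventually polynomial, and (1) is an elementary statement of that kind. Keshvardoost et al. [12] study definable isomorphisms between the corresponding infinite structures. The model theory of Lachlan [14] and of Cherlin and Hrushovski [5] shows that such structures are coordinatized by simple geometries, and that their finite envelopes are determined by dimensions. That theory is the qualitative precedent for Theorems 4.1 and 4.3. We do not use it. Our direct proofs give bounds polynomial in the size of the theory, which the reduction to graph isomorphism needs.

Several techniques are borrowed. Coherent families are winning strategies in Hella's bijective game [10]. The induction in the locality lemma is modeled on shift arguments for FI-modules [6], with an increment step of the kind used in regularity lemmas. The construction of rewrite rules follows the amalgamation of independent systems in stability theory [21], and generation is proved by sifting [22]. The reduction modulo a prime is Faben and Jerrum's version [9] of an argument of Lovász [15].

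## 4 Detecting All Symmetries

We use polynomial parameters $L,K,N$, chosen in that order, each sufficiently large in terms of the previous ones. The parameter $L$ bounds the sets of constants to which the lemmas of this section are applied. It is determined by the function $\rho$ below, which does not depend on $L$, $K$ or $N$. Except in the algorithms, which arrange it for themselves, we assume that every class has at least $N$ constants.

### 4.1 Locality

We need to reason about partial maps that look like symmetries before we know that they are.

**Definition 4.1.** A *coherent family* is a set $\mathcal I$ of partial isomorphisms of $X$, each defined on at most $K$ vertices, with two properties.

- It contains the restrictions of the elements of $\Gamma$ to at most $K$ vertices, and it is closed under restriction, inverse and composition.
- For each $f\in\mathcal I$ defined on fewer than $K$ vertices, there is a bijection $\beta$ of $V$ such that $f\cup\{v\mapsto\beta v\}\in\mathcal I$ for all $v$.

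A partial map on $V$ is *$r$-good* if all its restrictions to at most $r$ vertices lie in $\mathcal I$.

The restrictions of symmetries form one coherent family. The following lemma, proved in the supplement, holds for all of them. A *cell* is a subset of a single class.

**Lemma 4.1 (Locality).** There is an exponent $e$, depending only on $k$, such that the following holds with $\rho(z)=(s(z+1)^k)^e$. Let $Z,S\subseteq D$ be disjoint, with $|Z\cup S|\le L$. Let $S$ be partitioned into at most $s$ cells, each of size at least $\rho(|Z|)$. Let $W\subseteq V[Z\cup S]$ be invariant under permutations within the cells, and let $f:W\to V$. Suppose that the restriction of $f$ to $W[Z\cup S']$ is in $\mathcal I$ whenever $S'\subseteq S$ has at most $\rho(|Z|)$ constants per cell. Then $f\in\mathcal I$.

Only the domain of $f$ is assumed to be symmetric. Its values are arbitrary.

### 4.2 From Local Maps to Symmetries

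Removing a set $T\subseteq D$ cuts the classes into at most $m+|T|$ *intervals* of consecutive constants. Let $\Delta_T\le\Gamma_{(T)}$ be the group of permutations within these intervals.

**Lemma 4.2.** There is a polynomial parameter $r\ge2$ with the following property. Put $J=s(m+4k+1)^k$. If $|T|\le2k$ and $A\subseteq V$ is $\Delta_T$-invariant, then every $r$-good map on $A$ is $2Jr$-good.

*Proof.* Put $a_0=0$ and $a_{i+1}=\rho(2k+4ka_i)$. At most $4k$ intervals are proper parts of a class, and the others have at least $N$ constants. So for some $i\le4k$, no interval has length in $(a_i,a_{i+1}]$. Let $Z$ consist of $T$ and the intervals of length at most $a_i$. Then $\rho(|Z|)\le a_{i+1}$.

Take any set of at most $2Jr$ vertices of $A$. In each remaining interval, form a cell from $a_{i+1}$ constants together with those that occur in the supports of these vertices. Let $S$ be the union of the cells. The set $W=A[Z\cup S]$ contains the chosen vertices and is invariant under permutations within the cells. Each set $W[Z\cup S']$ in Lemma 4.1 has at most $r:=s(sa_{4k+1}+1)^k$ members. That lemma therefore puts the restriction to $W$ in $\mathcal I$. ∎

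For $S,T\subseteq D$, write $S\prec T$ if the largest element of their symmetric difference lies in $T$. This is the colexicographic order. The set $\{u:\mathrm{supp}\,u\prec T\}$ is $\Delta_T$-invariant, since $\Delta_T$ preserves all comparisons with members of $T$.

**Theorem 4.1.** Suppose every class has at least $N$ constants, and let $\mathcal I$ be a coherent family. If $|T|\le k$ and $A\subseteq V$ is $\Delta_T$-invariant, then every $r$-good map $f:A\to V$ extends to a symmetry.

*Proof.* We add the remaining vertices one at a time, in the order $\prec$ of their supports, and keep $f$ $r$-good. The final map is then injective and preserves colors, edges and non-edges, as required.

Let $v$ be the next vertex and $A'$ the current domain. The group $\Delta=\Delta_{T\cup\mathrm{supp}\,v}$ preserves $A'$ and fixes $v$. By Lemma 4.2, $f$ is $2Jr$-good. With $C$ ranging over the subsets of $A'$ of size at most $r$, define
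$$d(w)=\#\{C:\mathrm{id}_C\cup\{v\mapsto w\}\notin\mathcal I\},\qquad d'(w)=\#\{C:f|_C\cup\{v\mapsto w\}\notin\mathcal I\}.$$
We have $d(v)=0$, and we need a vertex $w$ with $d'(w)=0$.

Take sets $C_1,\dots,C_j$ with $j\le2J$. The restriction of $f$ to their union is in $\mathcal I$. Let $\beta$ be its bijection. By composition, $\mathrm{id}_{C_i}\cup\{v\mapsto w\}$ is in $\mathcal I$ exactly when $f|_{C_i}\cup\{v\mapsto\beta w\}$ is. Summing over all choices of the sets gives
$$\sum_w d(w)^j=\sum_w d'(w)^j\qquad(0\le j\le2J).\tag{2}$$

The function $d$ is $\Delta$-invariant. Since $\Delta$ has at most $m+4k$ orbits on $D$ and permutes each freely, it has at most $J$ orbits on $V$. So the set $E$ of values of $d$ has at most $J$ members. Applying (2) to the polynomial $\prod_{a\in E}(x-a)^2$ shows that $d'$ takes its values in $E$. Applying it to $\prod_{a\in E\setminus\{0\}}(x-a)$ then shows that $d$ and $d'$ have equally many zeros. ∎

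### 4.3 Detection at Every Domain Size

It remains to find a coherent family that can be evaluated on a small graph. We use two standard algorithms. Generators for the automorphism group of a colored graph can be computed in polynomial time with a graph isomorphism oracle [16]. Given generators of a permutation group and a prime $p$, one can find an element of order $p$, or determine that none exists, in polynomial time [11].

**Theorem 4.2.** Fix $k$ and $m$. Given a theory $\mathcal T$ of width $k$ with $m$ classes of arbitrary sizes, and tuples $\bar x,\bar y$ of ground literals, one can decide whether a symmetry of the ground theory maps $\bar x$ to $\bar y$. With a graph isomorphism oracle, the time is polynomial in $\|\mathcal T\|$, the length of the tuples, and $\log n$. For $k\ge2$ the problem is as hard as graph isomorphism.

*Proof.* First name the constants in $\bar x$ and $\bar y$, so that both tuples lie in $V[\emptyset]$. While some class has fewer than $N$ constants, name all its constants and recompute the parameters. There are at most $m$ rounds, so the description stays polynomial. If no class remains, use the oracle directly.

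*Choosing a prime.* Consider all values of the right side of (1) with $|S|\le kK$ and coefficients in the stated range. As $k$ and $m$ are fixed, there are polynomially many values, each with polynomially many bits. Their nonzero differences have polynomially many prime divisors in total. By trial we find a prime $p>k$, of polynomial magnitude in the input length, that divides none of them.

*A coherent family.* A *pattern* $F$ is a finite graph, with loops and color requirements allowed, together with a tuple of not necessarily distinct roots. Let $\hom(F,X,\bar u)$ count the homomorphisms to $X$ that send the roots to $\bar u$. Write $\bar u\sim\bar w$ if these counts agree modulo $p$ for all $F$. Let $\mathcal I$ consist of the maps $\bar u\mapsto\bar w$ with $\bar u\sim\bar w$ and length at most $K$.

Patterns consisting only of roots test equality, colors and adjacency, so these maps are partial isomorphisms. The first property of Definition 4.1 is immediate.

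For the second, consider the $\mathbb F_p$-span of the functions $\hom(F,X,\cdot)$. It contains the constants. It is closed under products, by gluing patterns at their roots, and under summing out the last argument, by forgetting a root. By interpolation it contains the indicator function of every $\sim$-class $O$. So if $\bar u\sim\bar w$, the sets $\{v:\bar uv\in O\}$ and $\{v:\bar wv\in O\}$ have congruent sizes. For tuples of length less than $K$, both sizes have the form (1) with $|S|\le kK$. They are therefore equal, by the choice of $p$. Matching these sets for each $O$ gives the bijection $\beta$.

Symmetries preserve homomorphism counts. Together with Theorem 4.1 for $T=\emptyset$, this shows that a symmetry maps $\bar x$ to $\bar y$ if and only if $\bar x\sim\bar y$.

*Testing $\bar x\sim\bar y$.* An automorphism of order $p$ that fixes $\bar x$ permutes the rooted homomorphisms in orbits of size $1$ or $p$. Passing to the subgraph of its fixed vertices therefore preserves all counts modulo $p$.

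Apply this first to a product of disjoint $p$-cycles in $\Gamma$ whose set $D'$ of fixed constants has $n_i\bmod p$ members in class $i$. Since $p>k$, the fixed vertices are exactly $V[D']$. This graph has polynomial size and can be built directly. Continue with further automorphisms of order $p$ that fix $\bar x$, until none is left. Call the result $(E,\bar x)$, and obtain $(E',\bar y)$ in the same way.

If these rooted graphs are isomorphic, then $\bar x\sim\bar y$. Conversely, suppose $\bar x\sim\bar y$. By Möbius inversion, the counts of injective homomorphisms into the two graphs also agree modulo $p$. The count from $(E,\bar x)$ to itself is $|\mathrm{Aut}(E,\bar x)|$, which is prime to $p$ by Cauchy's theorem. So there is an injective homomorphism to $(E',\bar y)$, and likewise one in the other direction. The rooted graphs are thus isomorphic. One more oracle call decides the question.

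*Hardness.* Given a graph, name its vertices and give its edges, in both directions, as evidence for a predicate $R$. Add the clause $\neg R(x,y)\vee P(x)\vee P(y)$, and give the four signed predicates distinct weights. The symmetries act on the atoms $P(a)$ exactly as the automorphisms of the graph. Deciding whether two vertices share an orbit is as hard as graph isomorphism [16]. ∎

With Babai's algorithm [3] as the oracle, the total time is quasipolynomial in the length of the lifted input. For fixed $\ell$, the group $\Gamma$ has polynomially many orbits on $\ell$-tuples of literals. Testing their representatives gives the exact orbits of the full ground group on such tuples.

### 4.4 Lifted Generators

We now describe the group itself. Given $B\subseteq D$, call $o(v)=\mathrm{supp}\,v\setminus B$ the *outer support* of $v$.

**Definition 4.2.** A symmetry $f$ is *$B$-lifted* if, for all $v$, we have $o(fv)=o(v)$, and $f(\gamma v)=\gamma f(v)$ for every $\gamma\in\Gamma_{(B)}$ that is increasing on $o(v)$.

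Such a symmetry is a finite table of rewrite rules. A rule may mention constants of $B$ and compare its variables. An example is "replace $R(x,y)$ by $\neg R(x,y)$ when $x<y$."

The $B$-lifted symmetries form a group, which is easy to compute. Let $Y$ contain $2k$ constants from each class outside $B$. Take the graph on $V[B\cup Y]$ and refine its colors by outer support. Add edges of a second kind between $v$ and $\gamma v$ whenever $\gamma\in\Gamma_{(B)}$ is increasing on $o(v)$. Every $B$-lifted symmetry restricts to an automorphism of this graph. Conversely, each automorphism extends to a unique permutation of $V$ satisfying Definition 4.2. The extension is a symmetry, because the outer supports of any two vertices can be moved together into $Y$ by an increasing map. In particular, the group does not depend on the class sizes.

**Definition 4.3.** The sizes are *generic* if $(n_1,\dots,n_m)$ is not a zero of any nonzero integer polynomial of degree at most $k$ with coefficients of absolute value at most $N$.

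Generic sizes all exceed $N$. For one class, every size above $N$ is generic, by the rational root theorem.

**Theorem 4.3.** There is a polynomial parameter $c$ with the following property. Let $B^*$ consist of the first $c$ constants of each class, and let $\Lambda$ be the group of $B^*$-lifted symmetries. For all generic sizes,
$$G=\langle\Gamma,\Lambda\rangle.$$
For fixed width, generators of $\Lambda$ are obtained from one automorphism computation on a graph of size polynomial in $\|\mathcal T\|$.

Genericity enters only through the next lemma.

**Lemma 4.3.** Let the sizes be generic and $|S|\le L$. If $g\in G$ maps $A\subseteq V[S]$ into $V[S]$, then some symmetry agrees with $g$ on $A$ and maps $V[S]$ onto itself.

*Proof.* Regard (1) as a polynomial in $n_1,\dots,n_m$. After multiplication by $k!$, its coefficients are integers of absolute value at most $N/2$. So two $\Gamma_{(S)}$-invariant sets of equal size have the same polynomial. Evaluating it at $n_i=|S\cap D_i|$ shows that they have equally many members in $V[S]$.

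Take $v\in V[S]\setminus A$ and let $O=G_{(A)}v$. Then $gO$ is an orbit of $G_{(gA)}$. Both stabilizers contain $\Gamma_{(S)}$, so both orbits are $\Gamma_{(S)}$-invariant. As $O$ meets $V[S]$, so does $gO$. Choose $h\in G_{(A)}$ with $ghv\in V[S]$, replace $g$ by $gh$, add $v$ to $A$, and repeat. ∎

The following lemma turns such a symmetry into rewrite rules. It is proved in the supplement.

**Lemma 4.4.** There is an increasing function $\eta(z)$, polynomial in $s+z$, with the following property. Let the sizes be generic. Let $Z\subseteq B$ with $|B|+2km\le L$, and let $B\setminus Z$ contain at least $\eta(|Z|+k)$ constants of each class. Let $A\subseteq V$ be $\Gamma_{(Z)}$-invariant. If $g\in G$ preserves $V[B]$ and fixes $A[B]$ pointwise, then some $B$-lifted symmetry agrees with $g$ on $V[B]$ and fixes $A$ pointwise.

*Proof of Theorem 4.3.* Put $c_0=0$, $c_{i+1}=c_i+\eta(mc_i+3k)$ and $c=c_{2k+1}+2k$. List $V$ in the order $\prec$ of supports. Suppose $g\in G$ fixes pointwise the set $A$ of vertices listed before $v$. It suffices to find $f\in\langle\Gamma,\Lambda\rangle$ that fixes $A$ pointwise and has $fv=gv$, since we can then continue with $f^{-1}g$.

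Let $T=\mathrm{supp}\,v$. Window $i$ consists of the constants in positions $c_i+1,\dots,c_{i+1}$ of every class. For some $i\le2k$, window $i$ avoids $T\cup\mathrm{supp}\,gv$. Let $Z$ consist of $T\cup\mathrm{supp}\,gv$ and the first $c_i$ constants of every class. Let $B$ be the union of $Z$ and the window, and put $A^+=\Gamma_{(Z)}A$.

We claim that $A^+[B]\subseteq A$. Take $u\in A$ and $\gamma\in\Gamma_{(Z)}$ with $\mathrm{supp}\,\gamma u\subseteq B$. If $\mathrm{supp}\,u=T$, then $\gamma u=u$. Otherwise some $t\in T\setminus\mathrm{supp}\,u$ exceeds every $a\in\mathrm{supp}\,u\setminus T$. We check that $\gamma a<t$ for each such $a$. This is clear if $a\in Z$, or if $a$ is in an earlier class than $t$. In the remaining case, $t$ lies beyond position $c_i$ of the class of $a$. It therefore lies beyond the window, which contains $\gamma a$. Thus $\mathrm{supp}\,\gamma u\prec T$, proving the claim.

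So $g$ fixes $A^+[B]$ pointwise. Apply Lemma 4.3 to $A^+[B]\cup\{v\}$, and then Lemma 4.4 to $A^+$. We obtain a $B$-lifted symmetry $f$ that fixes $A^+\supseteq A$ pointwise and has $fv=gv$.

Finally, conjugate $f$ by an element of $\Gamma$ that moves $B$ to initial segments of the classes and is increasing on $D\setminus B$. The result is lifted over those segments. It is also $B^*$-lifted, because $B^*$ consists of initial segments that contain them. Hence $f\in\langle\Gamma,\Lambda\rangle$. ∎

## 5 Breaking the Detected Symmetries

Order the atoms by $\prec$ on their sets of class constants, then by predicate, then lexicographically by arguments. Let $\mathrm{Lead}(G)$ be the set of leading clauses of all nonidentity symmetries. These are the Schreier–Sims constraints of the full group [20]. They break symmetry only partially, but computing them requires the orbits along an entire stabilizer chain of $G$.

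**Theorem 5.1.** Fix $k$ and $m$. For arbitrary class sizes, $\mathrm{Lead}(G)$ is the set of instances of a list of clause schemas, guarded by conditions on the order and spacing of their arguments. With a graph isomorphism oracle, the list can be computed in time polynomial in $\|\mathcal T\|$ and $\log n$. Adding it to the theory preserves the maximum weight of a model.

*Proof.* Name the small classes as in Theorem 4.2, keeping the order of the atoms. Let $v$ be an atom, $v'\ne v$ a literal, and $A$ the set of atoms before $v$. The clause $v\Rightarrow v'$ is in $\mathrm{Lead}(G)$ exactly when $f=\mathrm{id}_A\cup\{v\mapsto v'\}$ extends to a symmetry.

Put $T=\mathrm{supp}\,v\cup\mathrm{supp}\,v'$. Let $S$ contain $T$ and $kr$ constants from each interval cut by $T$, or the whole interval if it is shorter. Any $r$ members of $A$ can be moved into $A[S]$ by $\Delta_T$, which fixes $v$ and $v'$. So if the restriction of $f$ to $A[S]\cup\{v\}$ extends to a symmetry, then $f$ is $r$-good for the family of restrictions of symmetries. The domain of $f$ is $\Delta_{\mathrm{supp}\,v}$-invariant, so $f$ then extends by Theorem 4.1. Membership in $\mathrm{Lead}(G)$ is therefore one polynomial-size instance of Theorem 4.2.

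Up to $\Gamma$, this instance depends only on:

- the predicates, sign and named arguments of $v$ and $v'$;
- the classes and relative order of their other arguments;
- the lengths, truncated at $kr$, of the at most $4k$ intervals in the classes that $T$ cuts.

There are polynomially many such descriptions. We test one representative of each and output those that pass.

Symmetries preserve weights, and the least model in each orbit satisfies every lex-leader predicate [7]. So a model of maximum weight survives. ∎

## 6 Examples and Limits

Two features of Theorem 4.3 cannot be removed.

**The order is needed.** Take the clauses expressing $Q\oplus R(x,y)\oplus R(y,x)=0$ for $x\ne y$, with equal weights. Negating $Q$ and all $R(a,b)$ with $a<b$ is a symmetry. Now consider a $B$-lifted symmetry that makes no use of the order, so that it commutes with all of $\Gamma_{(B)}$. It maps $Q$ to $Q$ or $\neg Q$, since no other atom occurs in every clause. For $a,b\notin B$, it sends $R(a,b)$ and $R(b,a)$ to literals of equal sign over these two atoms. The parity constraint then forces it to fix $Q$. Such symmetries and $\Gamma$ generate a proper subgroup of $G$.

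**Some sizes must be excluded.** Theorem 4.2 handles any given sizes, but no algorithm can tell whether exceptional sizes exist.

**Proposition 6.1.** For theories of width 4 with an unrestricted number of classes, it is undecidable whether $G=\langle\Gamma,\Lambda\rangle$ holds for all sizes with every $n_i\ge N$.

*Proof.* It is undecidable whether a nonzero integer polynomial $P$ of degree at most 4 has an integer zero [17]. Write $P(\bar y-\bar z)=p_1-p_2$, where $p_1,p_2$ are nonzero polynomials with nonnegative integer coefficients. Introduce a class for each variable of $\bar y,\bar z$. Introduce a predicate for each monomial of $p_1$ and of $p_2$, counted with multiplicity, with the corresponding argument types. The theory has equal weights and two existential clauses. The $i$th says that some atom belonging to $p_i$ is true.

The grounding consists of two disjoint positive clauses, of lengths $p_1(\bar n)$ and $p_2(\bar n)$. If the lengths differ, $G$ is generated by transpositions of atoms within a clause, and each is a $\Gamma$-conjugate of a member of $\Lambda$. If the lengths are equal, a symmetry exchanges the clauses. No member of $\langle\Gamma,\Lambda\rangle$ does so, because the rules in $\Lambda$ are valid at all large sizes and $p_1\ne p_2$. Equal lengths occur with all $n_i\ge N$ exactly when $P$ has an integer zero. ∎

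## 7 Conclusion and Future Work

For fixed width and a fixed number of classes, the orbits and stabilizer chain of the full ground symmetry group can be found from the lifted description, at the cost of graph isomorphism. At generic sizes, one finite table of rules supplies everything that the term equivalent symmetries miss.

Three questions remain. At non-generic sizes we decide which partial maps extend to symmetries, but we do not give compact generators. We do not know whether Theorem 4.2 holds when the number of classes is part of the input. Finally, our bound on $c$ is probably far too large. The construction of $\Lambda$ is sound for every value of $c$, so it would be useful to learn how small a value is already complete.

# Supplemental Material

## 4.1 Locality

Fix a coherent family $\mathcal I$. For $C\subseteq V$, write $\bar x\equiv_C\bar y$ if $\mathrm{id}_C\cup\{\bar x\mapsto\bar y\}\in\mathcal I$. Let $[\bar x/C]$ be the class of $\bar x$, and let $C\bar x$ denote $C$ together with the entries of $\bar x$. Three facts hold as long as at most $K$ vertices are involved.

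**(F1)** For $\gamma\in\Gamma$, conjugation gives $\gamma[\bar x/C]=[\gamma\bar x/\gamma C]$.

**(F2)** If $\bar x\equiv_C\bar x'$, then exactly $|[\bar y/C\bar x']|$ tuples $\bar w$ satisfy $\bar x\bar w\equiv_C\bar x'\bar y$. This follows by applying the bijections of Definition 4.1 one coordinate at a time. Consequently
$$|[\bar x\bar y/C]|=|[\bar x/C]|\cdot|[\bar y/C\bar x]|.$$

**(F3)** Fix $\Sigma\subseteq D$ with $|\Sigma|\le kK$. The numbers $|[v/C]|$, for $v\in V$ and $C\subseteq V[\Sigma]$, lie in at most $s$ dyadic intervals $[2^a,2^{a+1})$.

To see (F3), note that these classes are $\Gamma_{(\Sigma)}$-invariant. By (1), each size lies between $x$ and $s^2(kK+1)^kx$, where $x$ is one of at most $\sqrt s$ products of binomial coefficients. Since $K$ is polynomial, this covers $O_k(\sqrt s\log s)\le s$ dyadic intervals.

We prove a stronger form of Lemma 4.1 that supports an induction. If $\Omega$ is a disjoint union of cells, let $\Gamma^\Omega$ be the group of permutations within them. For $S\subseteq\Omega$ put
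$$U\langle S\rangle=\{u\in U:\mathrm{supp}\,u\cap\Omega\subseteq S\}.$$

**Lemma S.1.** For $0\le j\le k$ there are integers $e_j$, depending only on $k$, with the following property. Let $q\ge s$, and let $\Omega$ be a disjoint union of at most $q$ cells. Let $C,U\subseteq V$ be $\Gamma^\Omega$-invariant. Let $S\subseteq\Omega$ and $f:U\langle S\rangle\to V$, and put $\omega=(q+|S|)^{e_j}$. Suppose that:

1. each $u\in U$ has $|\mathrm{supp}\,u\cap\Omega|\le j$, and at most $q$ members of $U$ share any one value of $\mathrm{supp}\,u\cap\Omega$;
2. each cell has at least $\omega$ constants, at least $q^{e_j}$ of which are in $S$, and $|C|+\omega\le K$;
3. $\mathrm{id}_C\cup f|_{U\langle S'\rangle}\in\mathcal I$ whenever $S'\subseteq S$ has at most $q^{e_j}$ constants per cell.

Then $\mathrm{id}_C\cup f\in\mathcal I$.

*Proof.* We use induction on $j$. For $j=0$ take $e_0=1$ and $S'=\emptyset$. For $j\ge1$ put
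$$e=e_{j-1},\qquad\ell=q(q^{e+1}+1)^j,\qquad h=4\ell^2q,\qquad\omega'=(q+|S|)^e.$$
Choose $e_j$ so large that, for all $q$ and $S$,
$$q^{e_j}\ge q^e+k\ell+hj+2\qquad\text{and}\qquad\omega>16kq(q\omega'+1)^j.$$
The second inequality provides the unused constants needed below, and it keeps all sets and tuples within the bound $K$.

We use a second induction, on $|S|$. If $S$ has exactly $q^{e_j}$ constants in every cell, condition 3 is the conclusion. Otherwise take $t\in S$ from a cell in which it has more, and put $B=S\setminus\{t\}$. By induction, $\mathrm{id}_C\cup f|_{U\langle B\rangle}\in\mathcal I$. Extend its inverse within $\mathcal I$ to all values of $f$, and compose $f$ with it. We may thus assume that $f$ is the identity on $U\langle B\rangle$.

*Step 1: lowering the degree.* Choose $\Omega'$ with $B\subseteq\Omega'\subseteq\Omega\setminus\{t\}$ and $\omega'$ constants per cell, such that $\Omega'\setminus B$ avoids the supports of the values of $f$. Put
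$$C'=C\cup U\langle\Omega'\rangle,\qquad U'=U\langle\Omega'\cup\{t\}\rangle\setminus U\langle\Omega'\rangle.$$
Both sets are $\Gamma^{\Omega'}$-invariant. Conditions 1 and 2 hold for $j-1$ and $\Omega',C',U',B$. The conclusion for these data, applied to the restriction of $f$, implies the one we want. So it remains to verify condition 3 for them.

Let $B'\subseteq B$ have at most $q^e$ constants per cell. Let $\bar a$ list $U\langle B'\cup\{t\}\rangle\setminus U\langle B'\rangle$, and put $\bar a'=f\bar a$. These tuples have length at most $\ell$. We must show that $\bar a\equiv_{C'}\bar a'$.

Put $B_1=B'\cup(\mathrm{supp}\,\bar a'\cap B)$. Choose $b\in B\setminus B_1$ in the cell of $t$. Choose disjoint sets $M_1,\dots,M_h\subseteq B\setminus(B_1\cup\{b\})$, each with $j$ constants per cell. Let $\tau$ be the transposition $(b\;t)$, and put
$$\bar c=(\tau\bar a,\bar a),\qquad\bar c'=(\tau\bar a,\bar a'),\qquad C_i=C\cup U\langle B_1\cup M_1\cup\dots\cup M_i\rangle.$$
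Since $f$ is the identity on $U\langle B\rangle$, condition 3 gives $\bar c\equiv_{C_h}\bar c'$.

Choose $b^*$ in the cell of $b$, outside $\Omega'\cup\{t\}\cup\mathrm{supp}\,\bar a'$. Put $\Omega''=(\Omega'\setminus\{b\})\cup\{b^*\}$, and let $\bar u$ list $U\langle\Omega''\rangle$. Note that $\mathrm{supp}\,\bar c'\cap\Omega''\subseteq B_1$.

*Step 2: near independence.* By (F2), $|[\bar c'/C_i]|$ is a product of at most $2\ell$ class sizes of single vertices. Each factor is nonincreasing in $i$. By (F3), each factor falls by a ratio greater than $2^{1/(2\ell)}$ fewer than $2\ell s$ times. Since $h\ge4\ell^2s$, some $i<h$ satisfies
$$|[\bar c'/C_{i+1}]|\ge\tfrac12|[\bar c'/C_i]|.$$

Let $u$ be an entry of $\bar u$. Some permutation within the cells of $\Omega''\setminus(B_1\cup M_1\cup\dots\cup M_i)$ moves $u$ into $C_{i+1}$. It preserves $C_i$ and fixes $\bar c'$. By (F1), $|[\bar c'/C_iu]|\ge\frac12|[\bar c'/C_i]|$. Expanding $|[\bar c'u/C_i]|$ in both orders by (F2) gives
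$$|[u/C_i\bar c']|\ge\tfrac12|[u/C_i]|.\tag{3}$$

*Step 3: a copy of $\bar u$ that avoids $b$ and $t$.* Choose $\bar w$ uniformly among the tuples with $\bar c\bar w\equiv_{C_i}\bar c'\bar u$. By (F2) and (3), the entry $w$ corresponding to $u$ is uniform on a subset containing at least half of $[u/C_i]$.

Let $\Phi$ be the part of the cell of $t$ outside $\Omega''$. It contains $b$ and $t$, and $|\Phi|\ge\omega/2$. The group $\mathrm{Sym}(\Phi)$ preserves $C_i$ and fixes $u$, so it preserves $[u/C_i]$. Each constant of $\Phi$ therefore occurs in the supports of at most a fraction $k/|\Phi|$ of that class. Hence $\mathrm{supp}\,w$ meets $\{b,t\}$ with probability at most $8k/\omega$. The tuple $\bar u$ has at most $q(q\omega'+1)^j$ entries. By the union bound, some choice of $\bar w$ is fixed by $\tau$.

*Step 4: the exchange.* For this choice,
$$(\tau\bar a,\bar w)\equiv_C(\tau\bar a,\bar u)\qquad\text{and}\qquad(\bar a,\bar w)\equiv_C(\bar a',\bar u).$$
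Now $\tau$ preserves $C$ and fixes $\bar u$ and $\bar w$. Applying it to the first relation gives $(\bar a,\bar w)\equiv_C(\bar a,\bar u)$. Hence $(\bar a,\bar u)\equiv_C(\bar a',\bar u)$.

Finally, apply the transposition $(b\;b^*)$. It preserves $C$, fixes $\bar a$ and $\bar a'$, and turns $\bar u$ into a list of $U\langle\Omega'\rangle$. So $\bar a\equiv_{C'}\bar a'$. ∎

*Proof of Lemma 4.1.* Take $q=s(|Z|+1)^k$, $j=k$, $e=e_k$ and $C=\emptyset$. Enlarge the cells of $S$, using unused constants outside $Z$, to disjoint cells of size $(q+|S|)^{e_k}$. This is possible by the choice of $N$, and this size is at most $K$. Let $\Omega$ be their union and put $U=\Gamma^\Omega W$. Then $U\langle S\rangle=W$, by the invariance of $W$. Condition 1 holds because $U\subseteq V[Z\cup\Omega]$. So Lemma S.1 applies. ∎

## 4.4 Lifted Generators

Here $\mathcal I$ is the family of restrictions of symmetries.

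**Lemma S.2.** There is an increasing function $\eta(z)$, polynomial in $s+z$, with the following property. Let $Z\subseteq P$, and let $Y'$ be disjoint from $P$, with $|Y'|\le2km$ and $|P\cup Y'|\le L$. Let $P\setminus Z$ contain at least $\eta(|Z|)$ constants of each class, and let $U$ be $\Gamma_{(Z)}$-invariant. Then the product set $G_{(U[P\cup Y'])}\,G_{(V[P])}$ contains more than half of $G_{(U[P])}$.

*Proof.* Choose $\kappa\in G_{(U[P])}$ uniformly. For $v\in V[P]$, the vertex $\kappa v$ is uniform on a $\Gamma_{(P)}$-invariant set. Its support therefore meets $Y'$ with probability at most $k|Y'|/(N-L)$. As $N$ is large, for more than half of all $\kappa$ the supports in $\kappa(V[P])$ avoid $Y'$. Fix such a $\kappa$.

Let $f$ equal $\kappa$ on $V[P]$ and the identity on $U[P\cup Y']$. If $f$ extends to a symmetry $\lambda$, then $\kappa=\lambda\cdot\lambda^{-1}\kappa$ lies in the product set. We show that it extends by Lemma 4.1, with $Z\cup Y'$ in place of $Z$ and with the cells $(P\setminus Z)\cap D_i$.

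Let $S'\subseteq P\setminus Z$ have at most $\rho(|Z|+2km)$ constants per cell. Let $P_0$ consist of $Z\cup S'$ and the supports in $\kappa(V[Z\cup S'])$. Its size is bounded by a polynomial in $s+|Z|$. Define $\eta(|Z|)$ as the sum of that bound, $\rho(|Z|+2km)$ and $2km$. Then some $\gamma\in\Gamma$ exchanges $Y'$ with a subset of $P\setminus P_0$ and fixes all other constants.

This $\gamma$ fixes $V[Z\cup S']$ and its image under $\kappa$ pointwise. It maps $U[Z\cup Y'\cup S']$ into $U[P]$. So $\gamma^{-1}\kappa\gamma$ agrees with $f$ on $V[Z\cup S']\cup U[Z\cup Y'\cup S']$, which is the hypothesis of Lemma 4.1. ∎

*Proof of Lemma 4.4.* Let $Y$ contain $2k$ constants from each class outside $B$. We treat the sets $T\subseteq Y$ with $|T|\le k$ in order of size. At each stage put
$$W=A[B\cup Y]\cup\{v:o(v)\text{ has been treated}\}.$$
We maintain a permutation $f$ of $W$ such that:

- $f$ is the identity on $A[B\cup Y]$ and preserves outer supports;
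- $f(\gamma v)=\gamma f(v)$ whenever $\gamma\in\Gamma_{(B)}$ is increasing on $o(v)$, and both $o(v)$ and $o(\gamma v)$ have been treated;
- $f$ extends to a symmetry $\tilde f$.

Initially $f$ is the identity. To treat $T$, put $P=B\cup T$ and $U=A\cup\{v:T\not\subseteq\mathrm{supp}\,v\}$. Then $U$ is $\Gamma_{(Z\cup T)}$-invariant, $W\subseteq U[B\cup Y]$, and $W[P]=U[P]$.

We first choose $h\in G$ that preserves $V[P]$ and agrees with $f$ on $U[P]$.

- For $T=\emptyset$, take $h=g$.
- If $T\ne\emptyset$ is the first set with its numbers of constants in each class, apply Lemma 4.3 to $\tilde f$ and $U[P]$.
- Otherwise let $T_0$ be that first set, and let $h_0$ be the element chosen for it. Take $h=\gamma h_0\gamma^{-1}$, where $\gamma\in\Gamma_{(B)}$ maps $T_0$ increasingly onto $T$. It agrees with $f$ on $U[P]$ by the first two conditions and the invariance of $A$.

Extend $f$ by $h|_{V[P]}$. Since $h$ permutes $V[P]\setminus U[P]$, whose members all have outer support $T$, the first condition persists. The second persists by the choice of $h$.

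For the third, put $H=G_{(U[P])}$, $H_1=G_{(W)}$ and $H_2=G_{(V[P])}$, where $W$ is the old domain. Both $H_1$ and $H_2$ are subgroups of $H$. Lemma S.2, with $Z\cup T$ in place of $Z$ and $Y'=Y\setminus T$, gives $|H_1H_2|>|H|/2$.

Now $\tilde f$ normalizes $H_1$, $h$ normalizes $H_2$, and $\tilde fh^{-1}\in H$. So the double coset
$$H_1\tilde fh^{-1}H_2=\tilde f\,H_1H_2\,h^{-1}$$
also contains more than half of $H$. It must therefore equal $H_1H_2$. Write $\tilde fh^{-1}=\lambda\nu$ with $\lambda\in H_1$ and $\nu\in H_2$. The symmetry $\lambda^{-1}\tilde f=\nu h$ agrees with $f$ on $W$ and with $h$ on $V[P]$. This establishes the third condition.

At the end, $f$ is an automorphism of the auxiliary graph on $V[B\cup Y]$ described after Definition 4.2. It thus determines a $B$-lifted symmetry. This symmetry agrees with $g$ on $V[B]$. It fixes $A$ pointwise because it fixes $A[B\cup Y]$ pointwise and $A$ is $\Gamma_{(B)}$-invariant. ∎
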